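# Monotonicity of the *EM* Algorithm by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Summary

The monotonicity theorem of Dempster, Laird and Rubin for generalized EM algorithms, including its conditions for equality, is proved by integrating $\log t\leqslant t-1$ once and completing a square. The assumptions are theirs: positive densities, and finite likelihoods and expected log-likelihoods. The proof uses neither Jensen's inequality nor the case of equality in any convexity inequality. It also shows that each step raises the likelihood by at least the squared Hellinger distance between successive complete-data densities, restricted to the outcomes compatible with the data. The simplification concerns the full theorem. For the inequality alone, a known tangent-line argument remains slightly shorter.

*Keywords*: EM ALGORITHM; INCOMPLETE DATA; MONOTONICITY; HELLINGER DISTANCE

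## 1. Introduction

The central result of Dempster, Laird and Rubin (1977), cited below as DLR, is their Theorem 1. It says that a step which does not lower the expected complete-data log-likelihood cannot lower the observed-data likelihood, and it identifies the steps which leave that likelihood unchanged. This paper gives an elementary proof of both assertions. We take Theorem 1 as the main theorem because their convergence result, Theorem 2, is false as stated (Boyles, 1983; Wu, 1983; see Section 4.3).

The idea is to work with square roots. Let $u$ and $v$ be the square roots of the old and new complete-data densities, restricted to the outcomes compatible with the data. The old and new likelihoods are then the squared lengths $\|u\|^2$ and $\|v\|^2$. The condition defining a generalized EM step forces the triangle with vertices $0,u,v$ to have a right or obtuse angle at $u$, so that

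$$\|v\|^2\geqslant\|u\|^2+\|v-u\|^2. \tag{1.1}$$

Thus the likelihood cannot fall, and it stays the same only if $v=u$.

For a numerical illustration, suppose that two outcomes are compatible with the data, and that a step changes their probabilities from $(4/20,\,4/20)$ to $(16/20,\,1/20)$. One probability is multiplied by 4 and the other divided by 4, so the expected log-likelihood is unchanged. Here $u=(2,2)/\sqrt{20}$ and $v=(4,1)/\sqrt{20}$, and (1.1) reads $17/20\geqslant 8/20+5/20$. The square term detects a gain which the expected log-likelihood misses.

Table 1 shows what is saved. Each earlier proof known to us first establishes an inequality and then needs a separate fact about when that inequality is exact. Here a single calculation serves both purposes.

**Table 1.** *Ingredients of proofs of the monotonicity theorem*

| Proof | Auxiliary construction | Inequality used | Further fact needed for the equality case |
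|---|---|---|---|
| DLR | Decomposition $Q=L+H$ | Jensen | Equality case of Jensen |
| Baum *et al.* (1970) | None | Jensen | Equality case of Jensen |
| Neal and Hinton (1998) | Free energy | Information inequality | Its equality case |
| Tangent line | None | $\log t\leqslant t-1$ | Strictness for $t\neq1$ |
| This paper | Square roots | $\log t\leqslant t-1$ | None |

The advantage over the tangent-line proof is small. We dispense with strictness at the price of one algebraic identity, so our proof assumes less and yields more, but it is not shorter. The square-root device is itself classical, and we claim only its use to prove this theorem. Sources are reviewed at the end of Section 3.

Section 2 fixes notation. The whole proof consists of Lemma 1 and Theorem 1 in Section 3, the rest of which is not needed for it. Section 4 contains examples.

## 2. Definitions

The observed data $\mathbf y$ are fixed, and $\mathscr X(\mathbf y)$ is the set of complete data $\mathbf x$ compatible with them. Integrals, and the phrase "almost everywhere", refer to a fixed measure $d\mathbf x$ on $\mathscr X(\mathbf y)$, which may be counting measure. The parameter $\boldsymbol\phi$ ranges over an arbitrary set $\Omega$. From the complete-data density $f(\mathbf x|\boldsymbol\phi)$ we form the likelihood, its logarithm and the conditional density,

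$$g(\mathbf y|\boldsymbol\phi)=\int f(\mathbf x|\boldsymbol\phi)\,d\mathbf x,\qquad L(\boldsymbol\phi)=\log g(\mathbf y|\boldsymbol\phi),\qquad k(\mathbf x|\mathbf y,\boldsymbol\phi)=\frac{f(\mathbf x|\boldsymbol\phi)}{g(\mathbf y|\boldsymbol\phi)}, \tag{2.1}$$

and the expected complete-data log-likelihood

$$Q(\boldsymbol\phi'|\boldsymbol\phi)=\int k(\mathbf x|\mathbf y,\boldsymbol\phi)\log f(\mathbf x|\boldsymbol\phi')\,d\mathbf x. \tag{2.2}$$

As in DLR, we assume throughout that $f>0$ almost everywhere and that $L$ and $Q$ exist as finite numbers. An EM iteration from $\boldsymbol\phi$ computes $Q(\cdot\,|\boldsymbol\phi)$ and moves to a point maximizing it.

Finally, we write

$$d^2(\boldsymbol\phi',\boldsymbol\phi)=\int\left\{\sqrt{f(\mathbf x|\boldsymbol\phi')}-\sqrt{f(\mathbf x|\boldsymbol\phi)}\right\}^2d\mathbf x \tag{2.3}$$

for the squared Hellinger distance on $\mathscr X(\mathbf y)$. The two densities are not renormalized on that set.

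## 3. General Properties

The only inequality we need for the logarithm is

$$\log t=\int_1^t\frac{ds}{s}\leqslant t-1\qquad(t>0), \tag{3.1}$$

which holds because $1/s\leqslant1$ to the right of 1 and $1/s\geqslant1$ to the left.

**Lemma 1.** For all $\boldsymbol\phi$ and $\boldsymbol\phi'$ in $\Omega$,

$$g(\mathbf y|\boldsymbol\phi')-g(\mathbf y|\boldsymbol\phi)\geqslant g(\mathbf y|\boldsymbol\phi)\{Q(\boldsymbol\phi'|\boldsymbol\phi)-Q(\boldsymbol\phi|\boldsymbol\phi)\}+d^2(\boldsymbol\phi',\boldsymbol\phi). \tag{3.2}$$

*Proof.* Put $u=\sqrt{f(\mathbf x|\boldsymbol\phi)}$ and $v=\sqrt{f(\mathbf x|\boldsymbol\phi')}$, both of which are square integrable. By (2.2) and (3.1),

$$\begin{aligned}g(\mathbf y|\boldsymbol\phi)\{Q(\boldsymbol\phi'|\boldsymbol\phi)-Q(\boldsymbol\phi|\boldsymbol\phi)\}&=2\int u^2\log\frac vu\,d\mathbf x\\&\leqslant2\int u(v-u)\,d\mathbf x=\int\{v^2-u^2-(v-u)^2\}\,d\mathbf x.\end{aligned} \tag{3.3}$$

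The last integral is $g(\mathbf y|\boldsymbol\phi')-g(\mathbf y|\boldsymbol\phi)-d^2(\boldsymbol\phi',\boldsymbol\phi)$. ∎

**Definition** (DLR). A mapping $\mathbf M:\Omega\to\Omega$ is a *generalized EM* (GEM) algorithm if

$$Q(\mathbf M(\boldsymbol\phi)|\boldsymbol\phi)\geqslant Q(\boldsymbol\phi|\boldsymbol\phi)\quad\text{for all }\boldsymbol\phi\in\Omega. \tag{3.4}$$

Every EM algorithm has this property.

**Theorem 1** (DLR, Theorem 1). Let $\mathbf M$ be a GEM algorithm, let $\boldsymbol\phi\in\Omega$, and put $\boldsymbol\phi'=\mathbf M(\boldsymbol\phi)$. Then

$$L(\boldsymbol\phi')\geqslant L(\boldsymbol\phi). \tag{3.5}$$

The two sides are equal precisely when both

$$Q(\boldsymbol\phi'|\boldsymbol\phi)=Q(\boldsymbol\phi|\boldsymbol\phi) \tag{3.6}$$

and

$$k(\mathbf x|\mathbf y,\boldsymbol\phi')=k(\mathbf x|\mathbf y,\boldsymbol\phi)\quad\text{almost everywhere.} \tag{3.7}$$

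*Proof.* Both terms on the right of (3.2) are non-negative, which gives (3.5).

If the likelihoods are equal, both terms vanish. The vanishing of the first is (3.6). The vanishing of the second means that $f(\mathbf x|\boldsymbol\phi')=f(\mathbf x|\boldsymbol\phi)$ almost everywhere, and division by the common likelihood gives (3.7).

Conversely, (3.7) says that $\log f(\mathbf x|\boldsymbol\phi')-\log f(\mathbf x|\boldsymbol\phi)$ equals the constant $L(\boldsymbol\phi')-L(\boldsymbol\phi)$ almost everywhere. By (3.6) its conditional mean is zero, so the constant is zero. ∎

**Corollary 1.** If $\boldsymbol\phi^*$ maximizes $L$ over $\Omega$, then a GEM step from $\boldsymbol\phi^*$ leaves $L$ unchanged and satisfies (3.6) and (3.7). If the maximizer is unique, then $\mathbf M(\boldsymbol\phi^*)=\boldsymbol\phi^*$.

*Proof.* Equality must hold in (3.5), so $\mathbf M(\boldsymbol\phi^*)$ is also a maximizer. ∎

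**Corollary 2.** If $\boldsymbol\phi^{(p+1)}=\mathbf M(\boldsymbol\phi^{(p)})$ for a GEM algorithm, and $L(\boldsymbol\phi^{(p)})$ is bounded above, then

$$\sum_{p=0}^\infty d^2(\boldsymbol\phi^{(p+1)},\boldsymbol\phi^{(p)})\leqslant\sup_p g(\mathbf y|\boldsymbol\phi^{(p)})-g(\mathbf y|\boldsymbol\phi^{(0)})<\infty. \tag{3.8}$$

*Proof.* Discard the non-negative $Q$ term in (3.2) and sum over the steps. ∎

Lemma 1 also gives the stationarity assertion in DLR's Theorem 4, without differentiation under an integral sign. We do not treat their formula for the rate of convergence. Write $\mathbf D$ for the gradient and $\mathbf D^{10}$ for the gradient in the first argument.

**Theorem 2.** Suppose that $\Omega$ is open in real $r$-space, that $L$ and every $Q(\cdot\,|\boldsymbol\phi)$ are differentiable, and that

(1) $\boldsymbol\phi^{(p)}$ converges to a point $\boldsymbol\phi^*$ in the closure of $\Omega$,

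(2) $\mathbf D^{10}Q(\boldsymbol\phi^{(p+1)}|\boldsymbol\phi^{(p)})=\mathbf 0$ for all $p$, and

(3) $\mathbf DL$ and $\mathbf D^{10}Q$ are continuous at, or extend continuously to, $\boldsymbol\phi^*$ and $(\boldsymbol\phi^*,\boldsymbol\phi^*)$ respectively.

Then $\mathbf DL(\boldsymbol\phi^*)=\mathbf 0$.

*Proof.* By (3.2), the function $g(\mathbf y|\boldsymbol\phi')/g(\mathbf y|\boldsymbol\phi)-Q(\boldsymbol\phi'|\boldsymbol\phi)$ of $\boldsymbol\phi'$ has a minimum at $\boldsymbol\phi'=\boldsymbol\phi$. Its gradient vanishes there, so $\mathbf DL(\boldsymbol\phi)=\mathbf D^{10}Q(\boldsymbol\phi|\boldsymbol\phi)$ throughout $\Omega$. By (1) and (3), this identity holds at $\boldsymbol\phi^*$. Letting $p\to\infty$ in (2) shows that its right side is zero there. ∎

The proof of Theorem 1 extends in two ways. First, $f$ may be allowed to vanish, provided that both likelihoods are positive and finite and the two values of $Q$ are finite. Then $v>0$ at almost every point where $u>0$, and all three integrands in (3.3) are zero where $u=0$, with the usual convention for the first.

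Second, we never used the fact that $f$ has total mass one. If $G$ is a finite log prior density, we may replace $f(\mathbf x|\boldsymbol\phi)$ by $f(\mathbf x|\boldsymbol\phi)e^{G(\boldsymbol\phi)}$. This leaves $k$ unchanged and adds $G$ to $L$ and to $Q(\cdot\,|\boldsymbol\phi)$, giving the version of Theorem 1 for posterior modes.

We turn to earlier work. Baum *et al.* (1970, Theorem 2.1) proved monotonicity before DLR, with strict increase unless the complete-data densities agree almost everywhere, as Baum pointed out in the discussion of DLR. The direct argument from Jensen's inequality is set out by Roche (2012, Section 2.2). Neal and Hinton (1998) regard EM as alternating optimization of a free energy, and Rojas and Varlakova (2027) interpret that argument through coding. Chrétien and Hero (2000) bound the gain in $L$ from below by the Kullback–Leibler divergence between successive conditional densities, which is a precedent for Corollary 2. The tangency argument of Theorem 2 is standard, and they use it too.

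Two sources are especially close. The tangent-line proof applies (3.1) to the ratio $f(\mathbf x|\boldsymbol\phi')/f(\mathbf x|\boldsymbol\phi)$ itself. It gives (3.2) without the square term, and then appeals to the strictness of (3.1) for the equality case. It belongs to the hidden Markov literature, where we associate it, from memory, with Liporace (1982).

Applying (3.1) to the square root of a density ratio is the standard way to bound Kullback–Leibler divergence from below by squared Hellinger distance; see van der Vaart (1998, proof of Lemma 5.35). Lemma 1 is that calculation with the two total masses left free. Our contribution is the observation that on $\mathscr X(\mathbf y)$ these masses are the likelihoods, and that the two resulting terms supply DLR's two equality conditions. We have not seen Theorem 1 proved in this way, although so short an argument may well have been noticed. Byrne and Lee (2015) obtain Pythagorean identities for Hellinger distance, but for a different iteration, designed to minimize that distance.

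## 4. Examples

### 4.1. *Two Compatible Outcomes*

Fix $s,t>0$. Let $\mathscr X(\mathbf y)$ have two points, with probabilities $c(s,1)$ under $\boldsymbol\phi$ and $c(st,t^{-s})$ under $\boldsymbol\phi'$. Choose $c>0$ small enough that a third outcome, incompatible with $\mathbf y$, can take the remaining probability. Then $Q(\boldsymbol\phi'|\boldsymbol\phi)=Q(\boldsymbol\phi|\boldsymbol\phi)$, so the mapping sending both parameter values to $\boldsymbol\phi'$ is a GEM algorithm. As $s\to0$,

$$\frac{g(\mathbf y|\boldsymbol\phi')-g(\mathbf y|\boldsymbol\phi)}{cs}=t-1+\frac{t^{-s}-1}{s}\to t-1-\log t,\qquad\frac{d^2(\boldsymbol\phi',\boldsymbol\phi)}{cs}\to(\sqrt t-1)^2. \tag{4.1.1}$$

The first limit shows that (3.1) is itself a limiting case of Theorem 1. In this sense the one inequality used in our proof is already contained in the statement being proved.

The ratio of the two limits tends to 1 as $t\to\infty$. Hence the coefficient of $d^2$ in (3.2) cannot be increased, even for GEM steps.

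### 4.2. *Multinomial Sampling*

DLR's introductory example has counts $(125,18,20,34)$ and cell probabilities $(2+\pi,\,1-\pi,\,1-\pi,\,\pi)/4$. The complete data split the first cell into parts of probability $1/2$ and $\pi/4$. The EM step from $\pi=1/2$ leads to $\pi'=59/97$, and

$$Q(\pi'|\pi)-Q(\pi|\pi)=59\log\frac{\pi'}{\pi}+38\log\frac{1-\pi'}{1-\pi}\approx2.29.$$

Summing over the unobserved split by the binomial theorem gives

$$\frac{\int v^2\,d\mathbf x}{\int u^2\,d\mathbf x}=\left(\frac{2+\pi'}{2+\pi}\right)^{125}\left(\frac{1-\pi'}{1-\pi}\right)^{38}\left(\frac{\pi'}{\pi}\right)^{34}\approx14.74,$$

$$\frac{\int uv\,d\mathbf x}{\int u^2\,d\mathbf x}=\left(\frac{2+\sqrt{\pi\pi'}}{2+\pi}\right)^{125}\left(\frac{1-\pi'}{1-\pi}\right)^{19}\left(\frac{\pi'}{\pi}\right)^{17}\approx3.47.$$

After division by $g(\mathbf y|\pi)$, inequality (3.2) reads $13.74\geqslant2.29+8.80$. The square term accounts for most of the gain.

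### 4.3. *A Sequence Which Does Not Converge*

Corollary 2 does not imply that $\boldsymbol\phi^{(p)}$ converges. DLR's Theorem 2 asserts convergence when $L(\boldsymbol\phi^{(p)})$ is bounded and each gain in $Q$ is at least $\lambda|\boldsymbol\phi^{(p+1)}-\boldsymbol\phi^{(p)}|^2$ for a fixed $\lambda>0$. The following spiral, of the kind introduced by Boyles (1983), shows that even this is insufficient.

Let $\mathbf x=\mathbf y$ be bivariate normal with mean $\boldsymbol\phi$ and identity covariance, and let the observed value be $\mathbf 0$. Then $Q(\boldsymbol\phi'|\boldsymbol\phi)=L(\boldsymbol\phi')=\text{constant}-\tfrac12|\boldsymbol\phi'|^2$. Give $\boldsymbol\phi^{(p)}$ polar coordinates $(r_p,\theta_p)$, where

$$r_p^2=1+\frac1{p+1},\qquad\theta_0=0,\qquad\theta_{p+1}=\theta_p+\frac1{p+2}.$$

Let $\mathbf M$ send each $\boldsymbol\phi^{(p)}$ to its successor and fix all other points. With $a_p=r_p^2-r_{p+1}^2=1/\{(p+1)(p+2)\}$, the gain in $Q$ is $a_p/2$, while

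$$|\boldsymbol\phi^{(p+1)}-\boldsymbol\phi^{(p)}|^2\leqslant(r_p-r_{p+1})^2+\frac{r_pr_{p+1}}{(p+2)^2}\leqslant3a_p.$$

Thus $\mathbf M$ is a GEM algorithm, $L(\boldsymbol\phi^{(p)})$ is bounded, and DLR's condition holds with $\lambda=1/6$. But $r_p\to1$ and $\theta_p\to\infty$ by steps tending to zero, so every point of the unit circle is a limit point. Valid conditions for convergence are given by Wu (1983) and Vaida (2005).
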